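# How Many Traffic Types Does Token-Based D2D Mode Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the token system of Yuan et al., a user equipment (UE) sorts its traffic into $N$ given types and buys device-to-device (D2D) service according to one token threshold per type. We ask how many types are needed when the classification can be designed. Suppose that benefits are continuously distributed, tokens are scarce, and the UE can hold $K$ tokens. We prove that the least loss of average utility is asymptotic to $\kappa/K^2$ times
$$(\ln K)^2,\quad 4\ln K,\quad (\ln\ln K)^2,\quad 4\ln\ln K,\ \dots$$
for $N=3,4,5,6,\dots$, where $\kappa$ is explicit. Exact knowledge of every benefit gives the factor $\pi^2$. Coming within a factor $1+\epsilon$ of that loss takes about $2\log^*K+4.53/\sqrt\epsilon$ types. For discounted utility with a nonbinding cap we obtain a second hierarchy, again with sharp constants, in which every new type adds one logarithm.

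## I. Introduction

D2D communication relies on devices that spend their own energy for other users. Tokens give them a reason to do so: a UE earns a token by serving and pays one to be served [2]–[4]. Yuan et al. [1] observed that a token is better spent on some kinds of traffic than on others. They modeled mode selection as a Markov decision process (MDP) and proved that the optimal policy has one threshold per traffic type, with lower thresholds for more beneficial types. A similar structure is known in stock rationing [5].

The classification is an unspecified input in [1], which mentions a two-type scheme and a three-type scheme as examples. A designer must choose one, and each further type is another distinction to draw and another threshold to learn. This raises the question of what one more type is worth.

The closest results concern the control of buffers and queues, where a rule with $n$ control levels plays the role of $n+1$ types. Unrestricted buffer control obeys an inverse-square law [6], [7]. For a battery of size $K$, Srivastava and Koksal [8] obtain a loss of order $(\ln K)^2/K^2$ with two levels. Kim and Randhawa [9] show that two prices are optimal in a queue up to a logarithmic factor, and Balseiro, Ma and Zhang [10] prove a counterpart for reusable resources. Qu and Varma [11] remove the logarithmic factor in the queue by using a fully dynamic policy. To our knowledge, the loss between two levels and unrestricted control has not been determined.

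In this paper, we determine it for the model of [1].

- For every fixed $N\ge3$ we find the least loss under a large token cap, including its leading constant (Theorem 1). The lower bounds cover all classifications and all policies.
- We show that $2\log^*K+O_\epsilon(1)$ types are necessary and sufficient to come within a factor $1+\epsilon$ of the unrestricted loss, and we find the dependence on $\epsilon$ (Theorem 2).
- We solve the corresponding problem for the discounted criterion of [1] (Theorem 3).

The proofs turn a classification into a polygon under a parabola. They use a scalar recursion for the optimality equation of the kind found in [12]. The exponential ladder in Lemma 5 resembles the schedule that gives iterated logarithms in demand learning with few price changes [13], although nothing is learned here. The $\epsilon^{-1/2}$ term uses the classical method of polygonal approximation [14], and it parallels the inverse-square loss from finitely many priority classes [15].

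Sections II and III present the model and the design problem. Sections IV and V treat the token cap and discounting. Section VI gives a numerical illustration, and Section VII concludes.

## II. System Model

### A. Network Model

In each slot, independently, the UE is idle with probability $p_0\in(0,1)$. Otherwise it has a flow, which yields utility $0$ in cellular mode and a benefit $B\ge0$ in D2D mode. The benefit has a continuous distribution function $F$ and a finite mean.

A *classification* $\mathcal C$ assigns one of at most $N$ types to each flow by a fixed, possibly randomized, rule. The UE observes only the type. Type $s$ has probability $P_s$ and benefit $b_s=\mathbb E[B\mid s]$.

### B. Token System

The UE holds $k\in\{0,\dots,K\}$ tokens. If it has a flow and $k\ge1$, it may request D2D service. The request succeeds with probability $q\in(0,1)$ and then costs one token. If the UE is idle and $k<K$, it may offer service. With probability $p\in(0,1)$ the offer is taken, and the UE bears a cost $c>0$ and earns one token.

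For fixed $\mathcal C$ this is the MDP of [1]. As in [1], $p$ and $q$ are given. Write
$$a=p_0p,\qquad \mu=(1-p_0)q.$$

We assume that tokens are scarce: there is $\lambda^*>c$ with $\mu\Pr(B>\lambda^*)=a$. We also assume that $F'(\lambda^*)$ exists and is positive. Put
$$\gamma=\mu F'(\lambda^*)/2,\qquad \kappa=a^2/\gamma .$$

## III. Problem Formulation

### A. Optimality Equations

Define
$$G_{\mathcal C}(\lambda)=\sum_sP_s(b_s-\lambda)^+,\qquad H_{\mathcal C}(\lambda)=\mu G_{\mathcal C}(\lambda)+a(\lambda-c).$$
Let $\beta\in(0,1)$ be the discount factor and $r=(1-\beta)/\beta$. Let $V(k)$ be the optimal utility with $k$ tokens before the slot's traffic is seen. Set $w_k=(1-\beta)V(k)$ and $\lambda_k=\beta(V(k)-V(k-1))$. The Bellman equation becomes
$$w_k=\mu G_{\mathcal C}(\lambda_k)+a(\lambda_{k+1}-c)^+,\qquad w_k-w_{k-1}=r\lambda_k. \tag{1}$$
Here $\lambda_0=\infty$, and $\lambda_{K+1}$ may be given any value at most $c$.

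By [1, Theorem 1], $\lambda_1\ge\dots\ge\lambda_K$. Indeed, since $a+\mu\le1$, value iteration updates $\lambda_k$ by a fixed nondecreasing function of $(\lambda_{k-1},\lambda_k,\lambda_{k+1})$, with $\lambda_{K+1}=-\infty$, and this preserves the order.

The optimal average utility is $g(\mathcal C,K)=\lim_{\beta\to1}w_0$.

### B. Optimization Problem

Let $G(\lambda)=\mathbb E(B-\lambda)^+$ and $H(\lambda)=\mu G(\lambda)+a(\lambda-c)$. The function $H$ is convex, with $H'=a-\mu(1-F)$. Hence
$$H(\lambda^*+u)=g^*+(\gamma+o(1))u^2\quad(u\to0), \tag{2}$$
where $g^*=\mu\mathbb E[B;B>\lambda^*]-ac$. This is the utility the UE could reach if its tokens had to balance only on average. We study the losses
$$L_N(K)=g^*-\sup_{\mathcal C}g(\mathcal C,K),\qquad D_N(\beta)=g^*-\sup_{\mathcal C}w_0,$$
where the suprema run over classifications with at most $N$ types.

Put $L_\infty=\inf_NL_N$ and $D_\infty=\inf_ND_N$. These are the losses of a UE that sees $B$ itself, because replacing $B$ by $b_s$ changes the expected reward of a slot by at most $\mu\mathbb E|B-b_s|$.

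We write $\exp^{(j)}$ and $\log^{(j)}$ for the $j$-fold iterates of $e^x$ and $\max(1,\ln x)$. The least $j\ge1$ with $\log^{(j)}x=1$ is $\log^*x$. If $\ln M\sim\ln K\to\infty$, then $\log^{(j)}M\sim\log^{(j)}K$ uniformly in $j$, and $\log^*M=\log^*K+O(1)$. Implied constants may depend on $F,p_0,p,q,c$, but never on $N$ or $\mathcal C$.

### C. Traffic Types as Tangent Lines

Let $\Delta\to0$ be a target loss and $\rho=1/\ln(1/\Delta)$. By (2) there are $\gamma_-,\gamma_+\to\gamma$ with
$$\gamma_-u^2\le H(\lambda^*+u)-g^*\le\gamma_+u^2\qquad(|u|\le3\rho).$$
We rescale by
$$\lambda=\lambda^*+\sigma x,\qquad h(x)=1+\frac{H_{\mathcal C}(\lambda)-g^*}{\Delta},\qquad \eta=\frac{\Delta}{a\sigma},$$
and work on a window $[-M,M]$. There are two choices of $\sigma$ and $M$.

- The *converse scaling* has $\sigma=\sqrt{\Delta/\gamma_+}$ and $M=\rho/\sigma$. Then $\eta M\to0$.
- The *achievability scaling* has $\sigma=\sqrt{\Delta/\gamma_-}$ and $M=1/(\rho\sigma)$. Then $\eta\sqrt M\to0$, and the window eventually covers any bounded range of $\lambda$.

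In both cases $\eta\sim\sqrt{\Delta/\kappa}$ and $\ln M\sim\frac12\ln(1/\Delta)$. The map $x\mapsto x-\eta h(x)$ is nondecreasing, because the slopes of $H_{\mathcal C}$ are at most $a$.

For $M\ge1$, call a convex function $h$ *$n$-admissible* if $h\le1+x^2$ on $[-3M,3M]$, and if on $[-M,M]$ it is positive and consists of at most $n$ affine pieces. Write
$$T(h)=\int_{-M}^M\frac{dx}{h(x)},\qquad \ell_t(x)=1+2tx-t^2 .$$
The line $\ell_t$ is the tangent to $1+x^2$ at $t$. An admissible $h$ has $T(h)\ge2\arctan M\ge\pi/2$. For $|z|\le M$, its chords from $z$ to $z\pm\sqrt{1+z^2}$ give
$$-\varphi(-z)\le h'(z-)\le h'(z+)\le\varphi(z),\qquad \varphi(z)=2\big(z+\sqrt{1+z^2}\big). \tag{3}$$
Note that $\varphi(z)\varphi(-z)=4$ and $\varphi(z)\le4z^++2$.

**Lemma 1.** For small $\Delta$ the following hold.

1. In the converse scaling, if $\mathcal C$ has at most $N$ types and $h>0$ on $[-M,M]$, then $h$ is $(N-1)$-admissible.
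2. In the achievability scaling, given at most $N-1$ points $t$ with $|t|\le\sqrt M$, some classification with at most $N$ types has $h\ge\max_t\ell_t$ on $\mathbb R$.

*Proof.* 1) Jensen's inequality gives $H_{\mathcal C}\le H$, so $h\le1+x^2$ on $[-3M,3M]$. Also, $G_{\mathcal C}$ is the maximum over $i=0,\dots,N$ of the sum of $P_s(b_s-\lambda)$ over the $i$ best types. Thus $H_{\mathcal C}$ is a maximum of $N+1$ lines. The lines for $i=0$ and $i=N$ do not depend on $\mathcal C$. At $\lambda^*$ they lie below $g^*$ by the positive amounts $\mu\mathbb E(B-\lambda^*)^+$ and $\mu\mathbb E(\lambda^*-B)^+$. After rescaling they are negative on the window, so only $N-1$ lines can be active there.

2) In the original variables, $\ell_t$ is the tangent to $g^*+\gamma_-u^2$ at $u=\sigma t$, and $|\sigma t|\le\rho$. It lies below $H$ for $|u|\le3\rho$. It also does so for $|u|>3\rho$, where convexity gives $H-g^*\ge3\gamma_-\rho|u|$. Its slope is small, so it equals $H'(\zeta)$ for some $\zeta$. The line therefore lies below the tangent to $H$ at $\zeta$, which is
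$$\mu\mathbb E[B-\lambda;B>\zeta]+a(\lambda-c).$$
Classify flows by cutting the range of $B$ at these points $\zeta$. Then $H_{\mathcal C}$ dominates each such tangent. ∎

**Lemma 2.** Let $y\in[-M,M]$.

1. In the converse scaling, let $h$ be admissible, $x_1>M$, and $x_{i+1}\ge x_i-\eta h(x_i)$ while $x_i>y$. If $k$ is the first index with $x_k\le y$, then $x_k\ge y-\eta h(y)$ and $\eta k\ge(1-o(1))\int_y^Mdx/h$.
2. In the achievability scaling, let $h_0>0$ have Lipschitz constant at most $2\sqrt M$. If $x_1\le M$, $x_{i+1}\le x_i-\eta h_0(x_i)$ for $i<k$, and $x_k\ge y$, then $\eta(k-1)\le(1+o(1))\int_y^Mdx/h_0$.

*Proof.* 1) Monotonicity of $x-\eta h(x)$ gives the first claim. It also gives $x_i\ge\xi_i$ for $i\le k$, where $\xi_1=M$ and $\xi_{i+1}=\xi_i-\eta h(\xi_i)$. By (3), $\eta|h'|=o(1)$ on the window. Hence $h=(1+o(1))h(\xi_i)$ on $[\xi_{i+1},\xi_i]\cap[-M,M]$, and each step covers at most $(1+o(1))\eta$ of the integral.

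2) Here $\eta|h_0'|=o(1)$, so each step covers at least $(1-o(1))\eta$ of the integral. ∎

## IV. Optimal Classification under a Token Cap

We first reduce the design problem to minimizing $T$.

**Proposition 1.** Let $K\to\infty$ and $\Delta=K^{-2+o(1)}$, so that $\ln M\sim\ln K$.

1. If $L_N(K)<\Delta$, then in the converse scaling some $(N-1)$-admissible $h$ has $\kappa T(h)^2\le(1+o(1))K^2\Delta$.
2. If $L_N(K)>\Delta$, then in the achievability scaling every positive maximum $h_0$ of at most $N-1$ lines $\ell_t$ with $|t|\le\sqrt M$ has $\kappa T(h_0)^2\ge(1-o(1))K^2\Delta$.

*Proof.* For $g\ge0$, put $\lambda_0=\infty$ and
$$\lambda_{k+1}=c+\big(g-\mu G_{\mathcal C}(\lambda_k)\big)/a.$$
This sequence is nonincreasing in $k$. The term $\lambda_{K+1}$ is continuous and strictly increasing in $g$. It is at most $c$ at $g=0$ and tends to infinity with $g$. At the unique $g$ with $\lambda_{K+1}=c$ we have
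$$g=\mu G_{\mathcal C}(\lambda_k)+a(\lambda_{k+1}-c)^+\qquad(0\le k\le K).$$
This is the average-reward optimality equation, with relative values $\lambda_1+\dots+\lambda_k$. So for general $g$, we have $g(\mathcal C,K)\ge g$ if and only if $\lambda_{K+1}\le c$. For $g=g^*-\Delta$, the recursion reads $x_{k+1}=x_k-\eta h(x_k)$.

1) Choose $\mathcal C$ with $g(\mathcal C,K)\ge g^*-\Delta$. Then $x_{K+1}<-M$. Also $x_1>M$, since $\lambda_1=\lambda^*+(\mu G(\lambda^*)-\Delta)/a$. By monotonicity the orbit cannot pass a point where $h\le0$, so $h>0$ on the window. Apply the first parts of Lemmas 1 and 2 with $y=-M$.

2) Take $\mathcal C$ from Lemma 1. Then $\lambda_{K+1}>c$, so $x_{K+1}\ge-M$, while $x_1\le M$. Apply the second part of Lemma 2. ∎

The next lemma says that one affine piece can advance a breakpoint by at most one exponential.

**Lemma 3.** Let $h$ be $n$-admissible with breakpoints $-M=z_0<\dots<z_n=M$, where pieces are split if there are fewer than $n$. Let $T_+=\int_0^Mdx/h$ and $\tau\ge\max(T_+,\pi/2)$. Then
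$$z_{i+1}\le\tau e^{\varphi(z_i)T_+}, \tag{4}$$
$$M\le\exp^{(n-i)}\big(8\tau\max(z_i,\tau)\big). \tag{5}$$

*Proof.* For (4), assume $z_{i+1}>0$ and write $\varphi=\varphi(z_i)$. By convexity and (3), $h(x)\le1+\varphi x$ on $[0,z_{i+1}]$. Integrating $1/h$ gives $z_{i+1}\le(e^{\varphi T_+}-1)/\varphi\le T_+e^{\varphi T_+}$.

For (5), put $y_i=8\tau\max(z_i,\tau)$. Since $8\tau^2e^{2\tau}\le e^{4\tau^2}$ for $\tau\ge\pi/2$, (4) gives
$$y_{i+1}\le8\tau^2e^{(4z_i^++2)\tau}\le e^{y_i}.$$
Finally, $M\le y_n$. ∎

**Lemma 4.** Let $h$ be $n$-admissible, $T=T(h)$ and $j\ge1$. Then
$$\log^{(j)}M\le\begin{cases}T+\ln(8T^2),&n=2j,\\ T^2/4+O(T),&n=2j+1.\end{cases}$$

*Proof.* We use Lemma 3 with $\tau=T$, and we may replace $h(x)$ by $h(-x)$.

*Case 1: $n=2j$.* The product of $\varphi(z_j)T_+$ and $\varphi(-z_j)(T-T_+)$ is $4T_+(T-T_+)\le T^2$. After a reflection, $\varphi(z_j)T_+\le T$. Then $z_{j+1}\le Te^T$ by (4), and (5) with $i=j+1$ gives the claim.

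*Case 2: $n=2j+1$.* By (5) it suffices to show, after a reflection, that $z_{j+2}\le e^{T^2/4+O(T)}$. Write the middle piece $[z_j,z_{j+1}]$ as $[-u,v]$. If $u\le0$ or $v\le0$, reflect so that $v\le0$. Then (4) gives $z_{j+2}\le Te^{2T}$.

Now let $u,v>0$. Both are at most $Te^{2T}$ by (4). Put $A_1=h(-u)$ and $A_2=h(v)$. The integral of $1/h$ over the middle piece is $(u+v)/\mathrm{LM}(A_1,A_2)$, where LM is the logarithmic mean. This mean is at most the arithmetic mean, so
$$\mathrm{LM}(A_1,A_2)=\mathrm{LM}(\sqrt{A_1},\sqrt{A_2})\,\frac{\sqrt{A_1}+\sqrt{A_2}}2\le\frac{(\sqrt{A_1}+\sqrt{A_2})^2}4 .$$
Since $vA_1+uA_2=(u+v)h(0)\le u+v$, the Cauchy–Schwarz inequality gives
$$(\sqrt{A_1}+\sqrt{A_2})^2\le(vA_1+uA_2)\Big(\frac1v+\frac1u\Big)\le\frac{(u+v)^2}{uv}.$$
The middle piece thus contributes at least $Q=4uv/(u+v)$ to $T$.

Let $T_L$ and $T_R$ be the contributions to its left and right. Then
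$$\min(4uT_L,4vT_R)\le Q(T_L+T_R)\le Q(T-Q)\le T^2/4 .$$
Reflect so that $4vT_R\le T^2/4$. On $[v,z_{j+2}]$ we have $h(x)\le1+v^2+(4v+2)(x-v)$. Integration yields
$$z_{j+2}\le v+(1+v^2)T_R\,e^{(4v+2)T_R}\le e^{T^2/4+O(T)}.\qquad∎$$

The matching constructions use an exponential ladder of tangents.

**Lemma 5.** Let $R\ge1$, $Y\ge2$, $RY\le\sqrt M$ and $\exp^{(i)}(Y)\ge M$. There are at most $i$ points $t\in[RY,\sqrt M]$, including $RY$, such that
$$\int_{RY}^M\frac{dx}{\max_t\ell_t(x)-1}\le\frac2R+\frac{\ln M}{\sqrt M}.$$

*Proof.* Let $t_l=R2^l\exp^{(l)}(Y)$, so that $t_i\ge M$. Use the points $\min(t_l,\sqrt M)$ for $0\le l<i$. For $x\ge t>0$ we have $\ell_t(x)-1\ge tx$. If $t_l\le\sqrt M$, the interval $[t_l,t_{l+1}]$ therefore contributes at most $\ln(t_{l+1}/t_l)/t_l\le2^{-l}/R$. Any remaining part of the range lies in $[\sqrt M,M]$ and is covered by the tangent at $\sqrt M$. ∎

**Theorem 1 (The value of each type).** For $j\ge1$, define
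$$\Psi_{2j+1}(K)=\big(\log^{(j)}K\big)^2,\qquad \Psi_{2j+2}(K)=4\log^{(j)}K .$$
As $K\to\infty$, we have $L_N(K)=\Theta(\Psi_N(K)/K^2)$ uniformly in $N\ge3$. Whenever $\Psi_N(K)\to\infty$, and in particular for every fixed $N\ge3$,
$$L_N(K)\sim\kappa\,\Psi_N(K)/K^2 .$$

*Proof.* Fix $\theta>0$ and let $\Delta=\theta\kappa\Psi_N/K^2$.

If $L_N<\Delta$, Proposition 1 gives an $(N-1)$-admissible $h$ with $T(h)^2\le(\theta+o(1))\Psi_N$. Lemma 4 then forces $\theta$ to exceed a positive constant. If $\Psi_N\to\infty$, it forces $\theta\ge1$. This proves the lower bounds.

For the upper bounds, put $\Lambda=\max(2,\log^{(j)}M)$ and $Y=e^\Lambda$. If $j=1$, then $Y\ge M$. If $j\ge2$, take the tangents of Lemma 5 with $R=1$ and $i=j-1$, together with their mirror images. In either case, at most $2j-2$ tangents make the contribution of $Y\le|x|\le M$ to $T$ bounded.

For $N=2j+1$, add the tangents at $\pm t$ with $t=1-1/\Lambda$. The interval $[-Y,Y]$ contributes at most
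$$\frac1t\ln\Big(1+\frac{2tY}{1-t^2}\Big)=\Lambda+O(\ln\Lambda).$$
For $N=2j+2$, add the tangents at $0$ and $\pm t$ with $t=\sqrt\Lambda$. The interval contributes at most
$$t+\frac1t\ln(1+2tY)=2\sqrt\Lambda+O(1).$$
The maximum $h_0$ of these at most $N-1$ tangents is positive. It has $T(h_0)^2=O(\Psi_N)$, and $T(h_0)^2\le(1+o(1))\Psi_N$ if $\Psi_N\to\infty$. By Proposition 1, $L_N\le\Delta$ when $\theta$ is a large constant, and for every $\theta>1$ when $\Psi_N\to\infty$. ∎

**Remark 1.** A policy that compares $B$ with one of $n$ fixed cutoffs, chosen in any history-dependent way, needs only $n+1$ types. So in this model the factor $(\ln K)^2$ is unavoidable for two-level rules like that of [8], and a third level replaces it by $4\ln K$. To first order, the two cutoffs in our construction are $\lambda^*\pm a\ln K/(\gamma K)$. The three cutoffs are $\lambda^*$ and $\lambda^*\pm2a\ln K/(\gamma K)$.

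We now count the types needed to compete with exact knowledge of $B$. Let $N_\epsilon(K)$ be the least $N$ with $L_N(K)\le(1+\epsilon)L_\infty(K)$. Put
$$\omega(x)=(1+x^2)^{-2/3},\qquad I=\int_{\mathbb R}\omega=\frac{\sqrt\pi\,\Gamma(1/6)}{\Gamma(2/3)},\qquad C_0=\sqrt{\frac{I^3}{6\pi}}\approx4.53 .$$

**Theorem 2 (The number of types).** We have $L_\infty(K)\sim\pi^2\kappa/K^2$. For each $\epsilon>0$,
$$N_\epsilon(K)=2\log^*K+O_\epsilon(1).$$
The lower and upper limits of $N_\epsilon(K)-2\log^*K$ as $K\to\infty$ are both $(C_0+o(1))\epsilon^{-1/2}$ as $\epsilon\to0$.

*Proof.* *Construction.* Fix a large integer $m$ and put $X=m^{5/2}$. Divide $[-X,X]$ into $m$ intervals $J$ of equal $\omega$-mass, which is at most $I/m$.

An interval that contains a point $x\in[-X,X]$ and has length $\delta\sqrt{1+x^2}$, with $\delta\le1$, has mass at least a constant times $\delta m^{-5/6}$. Hence $|J|=O(m^{-1/6})\sqrt{1+x^2}$ for all $x\in J$. Use the tangent at the midpoint $t$ of each $J$. Since $1+x^2-\ell_t(x)=(x-t)^2$, this tangent is positive on $J$, and as $m\to\infty$,
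$$\int_J\Big(\frac1{\ell_t}-\frac1{1+x^2}\Big)dx=(1+o(1))\frac{(\omega(t)|J|)^3}{12}\le(1+o(1))\frac{I^3}{12m^3}.$$
On each side, add the tangents of Lemma 5 with $Y=2$, $R=X/2$ and $i=\log^*M$. The resulting $h_0$ uses at most $m+2\log^*M$ tangents, and
$$\limsup_{M\to\infty}T(h_0)\le\pi+(1+o(1))\frac{I^3}{12m^2}+\frac8X=\pi\Big(1+(1+o(1))\frac{C_0^2}{m^2}\Big)^{1/2}.$$
Every admissible $h$ has $T(h)\ge2\arctan M$. Proposition 1 now gives $L_\infty\sim\pi^2\kappa/K^2$, and then the upper bounds on $N_\epsilon$.

*Converse.* Let $N=N_\epsilon(K)$. For large $K$, Proposition 1 gives an $(N-1)$-admissible $h$ with $T(h)\le\pi(1+\epsilon/2)$.

Fix any $X\ge1$. Apply (5) at the last breakpoint not exceeding $X$, and do the same after reflection. On each side, at least $\log^*K-O(1)$ pieces lie outside $[-X,X]$. So the number $m$ of pieces $J$ of $h$ restricted to $[-X,X]$ satisfies
$$m\le N-2\log^*K+O(1). \tag{6}$$
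The constant depends only on $X$ and an upper bound for $\epsilon$. This proves $N_\epsilon\ge2\log^*K-O_\epsilon(1)$.

The area between $1+x^2$ and an affine minorant on $J$ is at least $|J|^3/12$. With $\omega_J=\min_J\omega$, we get, as $K\to\infty$,
$$\frac{\pi\epsilon}2+o(1)\ge T(h)-2\arctan M\ge\int_{-X}^X\frac{1+x^2-h}{(1+x^2)^2}\,dx\ge\frac1{12}\sum_J(\omega_J|J|)^3 .$$
In particular, $\max|J|=O_X(\epsilon^{1/3})$ for large $K$. Hence $\sum_J\omega_J|J|\to\int_{-X}^X\omega$ as $\epsilon\to0$. By Hölder's inequality, $\sum_J(\omega_J|J|)^3\ge(\sum_J\omega_J|J|)^3/m^2$. Therefore
$$m^2\ge\frac{1-o(1)}{6\pi\epsilon}\Big(\int_{-X}^X\omega\Big)^3 .$$
Combine this with (6), and let $K\to\infty$, $\epsilon\to0$ and $X\to\infty$ in that order. ∎

## V. Optimal Classification under Discounting

We now let the UE start without tokens and take any $K>\mu\mathbb E[B]/(rc)$. Since $rK\lambda_K\le w_K-w_0\le\mu\mathbb E[B]$, we have $\lambda_K<c$. The UE thus stops collecting tokens before it reaches the cap.

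**Theorem 3 (The discounted hierarchy).** Let $\Lambda=\log^{(N-2)}(r^{-1/3})$. As $\beta\to1$, we have $D_N(\beta)=\Theta((r^2\Lambda)^{1/3})$ uniformly in $N\ge3$. Whenever $\Lambda\to\infty$, and in particular for every fixed $N\ge3$,
$$D_N(\beta)\sim3\Big(\frac{\kappa\,(\lambda^*r)^2\Lambda}{4}\Big)^{1/3}.$$

*Proof.* Fix $\theta>0$ and define $\Delta$ by $\Delta^3=\theta\kappa(\lambda^*r)^2\Lambda$. In either scaling put $S=\Delta\eta/(r\lambda^*)$. Then $S^2\sim\theta\Lambda=O(\ln M)$ and $\log^{(N-2)}M\sim\Lambda$. We show that the critical value of $\theta$ is $27/4$.

Set $\lambda_{K+1}=\lambda_K$, let $x_k$ be the rescaled $\lambda_k$, and put
$$e_k=1+\frac{w_k-g^*}{\Delta},\qquad v_k=\frac{x_k-x_{k+1}}{\eta}\ge0 .$$
Thus $v_K=0$. For $1\le k\le K$, (1) gives
$$h(x_k)\le e_k+v_k,\qquad e_k-e_{k-1}=\frac\eta S\,\frac{\lambda_k}{\lambda^*}. \tag{7}$$
The first relation is an equality if $\lambda_{k+1}\ge c$.

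*1) Converse.* Use the converse scaling, and suppose that some $\mathcal C$ has $e_0\ge0$. Then $\lambda_1=c+w_0/a$, so $x_1>M$, while $x_K<-M$.

If $x_k\ge-M$, then $e_k>0$ and
$$w_k\ge g^*-\Delta>\mu G(\lambda^*-\rho)\ge\mu G_{\mathcal C}(\lambda_k).$$
So $\lambda_{k+1}>c$, equality holds in (7), and $x_{k+1}\ge x_k-\eta h(x_k)$. As in Proposition 1, the orbit cannot pass a point of the window where $h\le0$. Hence $h$ is $(N-1)$-admissible.

For $y\in[0,M]$, let $k$ be the first index with $x_k\le y$. Lemma 2 and (7) give $x_k\ge-\eta$ and
$$e_k\ge\frac{1-o(1)}S\int_y^M\frac{dx}h. \tag{8}$$
For $y=0$ we have $e_k\le h(x_k)\le1+\eta^2$, so $\pi/4\le T_+\le(1+o(1))S$. We may therefore use Lemma 3 with $\tau=3S$. We claim that
$$z_2\le O(S)\exp\big((4/27+o(1))S^2\big)\quad\text{or}\quad z_2\le e^{O(S)}. \tag{9}$$
If $z_1\le0$, the second bound follows from (4). So assume $z_1>0$, and let $-\alpha$ and $\alpha'$ be the slopes of the first two pieces.

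We first show that
$$x_k\in[-1,z_1]\text{ and }v_k\le2\quad\Longrightarrow\quad\alpha v_k\ge(1-o(1))/S. \tag{10}$$
For $i\ge k$ with $x_{i+1}\ge-M$, (7) gives
$$v_{i+1}-v_i=\eta\Big(\alpha v_i-\frac{\lambda_{i+1}}{S\lambda^*}\Big).$$
Suppose that $\alpha v_k\le(1-2\delta)/S$ for a fixed $\delta\in(0,1/2)$. By induction, $v_i$ then falls by at least $\delta\eta/S$ in each such step. Since $v_i\ge0$, there are at most $2S/(\delta\eta)$ such steps. Including the next step, the orbit travels at most $4S/\delta+2\eta<M-1$. It cannot leave the window, which contradicts $x_K<-M$. This proves (10).

Apply (10) at the first $k$ with $x_k\le0$. Together with (3) it gives $1/(3S)\le\alpha\le2$. Hence $0<h(z_1)\le1-\alpha z_1$, and $z_1\le3S$. With $T'=\int_{z_1}^Mdx/h$, integration over the second piece gives
$$z_2\le z_1+T'e^{\max(\alpha',0)T'} .$$
This proves (9) if $\alpha'\le0$, so let $\alpha'>0$.

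The lines that extend the first two pieces lie below $1+x^2$ at $-\alpha/2$ and $\alpha'/2$, respectively. Thus
$$h(z_1)\le1-\alpha^2/4-\alpha z_1,\qquad h(z_1)\le1-\alpha'^2/4+\alpha'z_1 .$$
Eliminating $z_1$ from the right sides gives $h(z_1)\le1-\alpha\alpha'/4$. At the first $k$ with $x_k\le z_1$, Lemma 2 gives $x_k\ge z_1-\eta$, so $e_k+v_k=h(x_k)\le h(z_1)+2\eta$. By (8) and (10),
$$\frac{T'}S+\frac1{\alpha S}+\frac{\alpha\alpha'}4\le1+o(1).$$
The arithmetic–geometric mean inequality yields $\alpha'T'\le(4/27+o(1))S^2$, which proves (9).

Now (5) with $i=2$ gives
$$\log^{(N-2)}M\le(4/27+o(1))S^2+O(S).$$
So $\theta$ exceeds a positive constant, and $\theta\ge27/4$ if $\Lambda\to\infty$.

*2) Construction.* Use the achievability scaling. Assume either that $\theta$ is a large constant, or that $\theta>27/4$ and $\Lambda\to\infty$. In both cases $S$ is large.

Take tangents at $t=2S/9$ and at $-t'$, where $t'=3/(2S)$. They meet at $z=(t-t')/2>0$, at height $1-tt'=2/3$. Let $Y=\exp(\log^{(N-2)}M)$. If $N=3$, then $Y=M$. If $N\ge4$, add the tangents of Lemma 5 with $R=1$ and $i=N-3$. Let $h_0\ge2/3$ be the maximum of all these tangents, and take $\mathcal C$ from Lemma 1. Then
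$$\int_z^M\frac{dx}{h_0-1/3}\le\frac{\ln(1+6tY)}{2t}+3=(1+o(1))\frac{9\Lambda}{4S}+O(1). \tag{11}$$

Suppose for a contradiction that $e_0\le0$. Let $k\ge1$ be the first index with $x_k\le z$ or $e_k\ge1/3$. It exists because $x_K<0$. For $1\le i<k$, (7) gives $v_i\ge h_0(x_i)-1/3$. Also, $\lambda_1\le c+\mu\mathbb E[B]/a$ is bounded, so $x_1\le M$. By Lemma 2, $\eta k$ obeys the bound on the right of (11).

If $i<k$ and $x_i\ge t$, then $x_{i+1}\le(1-\eta t)x_i$. Hence the terms $\sigma x_i$ with $i\le k$ and $x_i\ge t$ sum to $O(1/(\eta t))$. All other terms have $\lambda_i\le\lambda^*+\sigma t=(1+o(1))\lambda^*$. Summing the second relation in (7) gives
$$e_k\le(1+o(1))\frac{\eta k}S+O(S^{-2})\le\frac9{4\theta}+O(S^{-1})+o(1)\le\frac13-\delta$$
for a fixed $\delta>0$. Therefore $x_k\le z$.

Put $u_i=\ell_{-t'}(x_i)-e_i$. Then $u_i\le v_i$ by (7), and $u_k\ge1/3+\delta$. For $k\le i<K$,
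$$u_{i+1}-u_i=\frac\eta S\Big(3v_i-\frac{\lambda_{i+1}}{\lambda^*}\Big)\ge\frac\eta S\big(3u_i-1-o(1)\big).$$
By induction $u_K\ge1/3$, which contradicts $v_K=0$. Hence $e_0>0$, so $D_N<\Delta$. ∎

**Remark 2.** Because the bounds are uniform in $N$, we have $D_\infty=\Theta((1-\beta)^{2/3})$. Moreover, $D_N=O(D_\infty)$ if and only if $N\ge\log^*\frac1{1-\beta}-O(1)$. The coefficient of $\log^*$ is one here and two in Theorem 2. Under a cap, the UE needs one ladder of types to avoid an empty wallet and another to avoid a full one. Under discounting, only the first ladder is needed.

## VI. Numerical Illustration

Iterated logarithms grow slowly, so the leading terms in Theorem 1 are not accurate estimates at small $K$. The integral $T$, however, has a closed form. Adjacent tangents $\ell_t$ and $\ell_{t'}$ meet at height $1+tt'$. A piece of slope $2t\ne0$ running from height $A_1$ to height $A_2$ contributes $\ln(A_2/A_1)/(2t)$.

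The table evaluates $T$ at $M=1000$ for hand-picked tangents. The ratio $(T/\pi)^2$ is the counterpart of $L_N/L_\infty$ in the rescaled problem. These values are not simulations of the MDP.

| $N$ | Tangent points | $T$ | $(T/\pi)^2$ |
|---|---|---|---|
| 3 | $\pm0.9$ | 10.17 | 10.5 |
| 4 | $0,\ \pm3$ | 5.90 | 3.5 |
| 5 | $\pm0.7,\ \pm6$ | 4.61 | 2.2 |
| 6 | $0,\ \pm1.4,\ \pm10$ | 4.05 | 1.7 |

In this example, the fourth type removes about two thirds of the loss left by three types.

## VII. Conclusion

We treated the traffic classification in token-based mode selection as a design variable. For every fixed number of types from three upward, we found the least loss with its leading constant, both under a token cap and under discounting. No fixed number of types attains the order of loss given by exact knowledge of the benefits. About $2\log^*K$ types do so under a cap, and about $\log^*\frac1{1-\beta}$ do so under discounting. In the constructions, all cutoffs lie near the value $\lambda^*$ of a token. The analysis takes $p$ and $q$ as given, and the case in which they respond to the classifications chosen by all UEs remains open.
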